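# Matrix-free detection of negative curvature in large-scale nonlinear programming: a lower bound attained by an exact augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Pillo, Liuzzi and Lucidi obtain negative curvature directions for a constrained problem by applying Krylov methods to an exact augmented Lagrangian. We determine how cheaply such directions can be detected by matrix-vector products, in exact arithmetic and high dimension. At a KKT pair in $n$ variables, let the Hessian of the Lagrangian have norm at most one, and let the Jacobian of the active constraints have singular values in $[1/\kappa,1]$, with $\kappa\ge4$. The task is to decide whether the least curvature on the tangent space is at least $\gamma$ or at most $-\gamma$, with $\gamma\le1/144$. If $n$ exceeds both $(\kappa/\sqrt\gamma)^{10}$ and an absolute constant, every randomized algorithm needs $\Omega(\kappa\gamma^{-1/2}\log n)$ Jacobian products. This holds even when the Hessian is a known diagonal matrix with two distinct entries. The Lanczos method attains the bound on the exact augmented Lagrangian, once the constraints are preconditioned. The multiplier variables matter here: for matrices on the primal space that are fixed polynomials in the data, of bounded degree in the Hessian, the corresponding cost estimate is larger by a factor of order at least $\log(1/\gamma)$.

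**AMS subject classification.** 90C30, 90C60, 65F15.

**Keywords:** nonlinear programming, exact augmented Lagrangian, second order conditions, negative curvature, matrix-vector complexity.

## 1 Introduction

The subject of this paper is the nonlinear program

$$\min f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1}$$

with $x\in\mathbb R^n$ and smooth data. Let $L(x,\lambda)=f(x)+\lambda'g(x)$, and let $(\bar x,\bar\lambda)$ be a Karush-Kuhn-Tucker (KKT) pair. We write $W=\nabla^2_xL(\bar x,\bar\lambda)$, and we denote by $A$ the matrix whose rows are the gradients of the active constraints. The pair satisfies the second order necessary conditions (SONC) when

$$\mu(W,A)=\min\{u'Wu:\ Au=0,\ \|u\|=1\}$$

is nonnegative.

Throughout the paper, two numbers $\kappa\ge4$ and $0<\gamma\le1/144$ are given. We call $(W,A)$ *admissible* if $W$ is symmetric, $\|W\|\le1$, and $A$ has $m$ rows, $1\le m<n$, with all $m$ singular values in $[1/\kappa,1]$. The last requirement is a quantitative form of the linear independence constraint qualification. The *curvature test* asks which of

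$$\mu(W,A)\ge\gamma,\qquad \mu(W,A)\le-\gamma \tag{2}$$

holds, given an admissible pair that satisfies one of them. We count *Hessian products* $Wv$ and *Jacobian products* $Av$ or $A'y$. All other operations are free, and arithmetic is exact.

Di Pillo, Liuzzi and Lucidi [5] proposed the algorithm SOLA, which aims at KKT pairs satisfying SONC in large-scale problems. It draws its curvature information from an exact augmented Lagrangian [4, 6], a function of both $x$ and $\lambda$, and so it avoids projections onto $\ker A$. The cost of obtaining this information is not estimated in [5].

Two other approaches are common. One runs a Krylov method on the projected Hessian [9, 18] or uses Fletcher's penalty function [7, 8, 10], and then needs least squares solves at every step. The other uses the matrix $W+cA'A$, whose least eigenvalue in general reaches $\mu(W,A)$ only as $c\to\infty$; see [19].

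The closest lower bounds for arbitrary randomized algorithms concern a single matrix. Order $\gamma^{-1/2}\log n$ products are needed for extreme eigenvectors [1, 17], and order $\kappa\log(1/\eta)$ products are needed to solve a linear system to accuracy $\eta$ [3]. These results do not say whether the two costs add or multiply in the curvature test. A multiplicative bound is known for strongly convex minimization under affine constraints, for methods whose iterates stay in the span of the information collected [15]. Related bounds for first order stationarity are given in [12]. These arguments do not cover (2), where there is no nonzero gradient to start from and random vectors are the natural tool.

We prove three results.

- For $n\ge\max\{n_0,(\kappa/\sqrt\gamma)^{10}\}$, with $n_0$ an absolute constant, the curvature test requires more than $\kappa\gamma^{-1/2}(\log n)/1600$ Jacobian products. The bound holds for every randomized algorithm with success probability $2/3$, even if $W$ is known. It remains a bound on the number of rounds when $n^{1/10}$ products are allowed in each round. It also extends to the computation of second order points of (1).
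- The Lanczos method on the matrix of [5], with preconditioned constraints and a constant penalty parameter, uses $O(\kappa\gamma^{-1/2}\log n)$ Jacobian products and $O(\gamma^{-1/2}\log n)$ Hessian products. Both counts are optimal in the above range of $n$.
- For a matrix acting on $x$ alone that is a fixed polynomial in $W$ and $A'A$, of bounded degree in $W$, the same cost estimate carries an unavoidable extra factor $\log(1/\gamma)$.

To our knowledge, these results are new, apart from the lower bound on Hessian products, which is essentially that of [1, 17]. Several tools are borrowed. Chains of equality constraints and Chebyshev preconditioning come from [15, 16]. The reduction of adaptive algorithms to block Krylov data, and the comparison of Wishart matrices, come from [2]. Hiding one outlier among many copies of the Chebyshev extrema comes from [1]. The new element of the lower bound is a chain whose curvature depends on an angle that can be observed only by crossing the whole chain.

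Section 2 studies the augmented Lagrangian matrix, and Section 3 derives the upper bound. Section 4 gives a criterion for two random matrices to be indistinguishable by products. Section 5 builds the hard problems and proves the lower bound. Section 6 deals with matrices on the primal space.

Some notation follows. Norms are Euclidean or spectral, a prime denotes transposition, and $C^+$ is the pseudoinverse of $C$. The least eigenvalue of a symmetric matrix $Q$ is $\lambda_m(Q)$. The orthogonal projector onto $\ker A$ is $P$. The total variation distance between the laws of two random variables is $d_{TV}$.

## 2 The augmented Lagrangian matrix

For a matrix $C$ with $n$ columns and for $\tau>0$, let $H(C,\tau)$ be the symmetric matrix defined, for $z=(x,\lambda)$, by

$$z'H(C,\tau)z=x'Wx+2\lambda'Cx+\frac1\tau\|Cx\|^2+2\|C(Wx+C'\lambda)\|^2. \tag{3}$$

When all constraints are active, $H(A,\tau)$ is the matrix in formula (7) of [5], with $\tau=\epsilon p(\bar x,\bar\lambda)$ in the notation of that paper. The next proposition is a quantitative version of the classical exactness property [4, 6].

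**Proposition 2.1** *Let $\|W\|\le1$ and $\ker C=\ker A$. Suppose that the nonzero singular values of $C$ are at least $\beta>0$, and that $\beta^2/\tau\ge1+1/(2\beta^2)$. Then:*

*(a) $z'H(C,\tau)z\ge(Px)'W(Px)$ for every $z=(x,\lambda)$;*

*(b) for $u\in\ker A$, the vector $z=(u,-(C')^+Wu)$ satisfies $z'H(C,\tau)z=u'Wu$ and $\|z\|^2\le(1+\beta^{-2})\|u\|^2$.*

**Proof.** Put $u=Px$, $v=x-u$ and $w=(I-P)(Wx+C'\lambda)$. Then $\lambda'Cx=v'w-v'Wx$, and

$$x'Wx-2v'Wx=u'Wu-v'Wv. \tag{4}$$

Hence

$$z'H(C,\tau)z=u'Wu-v'Wv+2v'w+\frac1\tau\|Cv\|^2+2\|Cw\|^2 .$$

Both $v$ and $w$ are orthogonal to $\ker C$, and $2v'w+2\beta^2\|w\|^2\ge-\|v\|^2/(2\beta^2)$. The terms after $u'Wu$ therefore add up to at least $(\beta^2/\tau-1-1/(2\beta^2))\|v\|^2\ge0$. This proves (a). In (b) we have $v=w=0$ and $\|(C')^+\|\le1/\beta$. ◁

For $C=A$, the proposition applies when $\tau\le\frac23\kappa^{-4}$. This order cannot be improved. Take $W=\mathrm{diag}(a,0,0)$, and let $A$ have rows $(0,1/\kappa,0)$ and $(0,0,1)$. Then $H(A,\tau)$ is the direct sum of the scalar $a$ and the blocks

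$$\begin{pmatrix}\sigma^2/\tau&\sigma\\ \sigma&2\sigma^4\end{pmatrix},\qquad\sigma\in\{1/\kappa,1\}.$$

For $a=\gamma$, it is positive semidefinite only if $\tau\le2\kappa^{-4}$. With such a $\tau$ and $a=-\gamma$, its least eigenvalue is $-\gamma$ and its norm is at least $\kappa^4/2$. The standard estimate of the number of Lanczos steps is proportional to $(\|H\|/|\lambda_m(H)|)^{1/2}$, and so it grows at least like $\kappa^2\gamma^{-1/2}$.

To do better we use the Chebyshev polynomials $T_k$. Let

$$\rho=\frac{\kappa+1}{\kappa-1},\qquad\text{so that}\qquad\frac2\kappa\le\log\rho\le\frac3\kappa,\qquad T_k\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)=\cosh(k\log\rho).$$

As in [15, 16], define

$$B_k=I-\frac1{\cosh(k\log\rho)}\,T_k\Big(\frac{(\kappa^2+1)I-2\kappa^2A'A}{\kappa^2-1}\Big).$$

This symmetric matrix vanishes on $\ker A$. On the orthogonal complement, the argument of $T_k$ has its spectrum in $[-1,1]$. Therefore

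$$\|B_k-(I-P)\|\le\frac1{\cosh(k\log\rho)}. \tag{5}$$

A product with $B_k$ costs $2k$ Jacobian products. We set

$$B=B_{\lceil\kappa\rceil},\qquad H_*=H(B,1/4).$$

Thus $H_*$ has order $2n$, and it is the augmented Lagrangian matrix for the equivalent constraints $Bx=0$.

**Proposition 2.2** *Let $(W,A)$ be admissible and let $\mu=\mu(W,A)$. Then $z'H_*z\ge(Px)'W(Px)$ for all $z=(x,\lambda)$, and the spectrum of $H_*$ lies in $[-1,18]$. If $\mu\ge0$, then $H_*$ is positive semidefinite. If $\mu<0$, then $\lambda_m(H_*)\le\mu/3$. A product with $H_*$ costs two Hessian products and $12\lceil\kappa\rceil$ Jacobian products.*

**Proof.** Since $1/\cosh2<0.27$, (5) shows that $\ker B=\ker A$ and that the nonzero eigenvalues of $B$ lie in $[0.73,1.27]$. Proposition 2.1 thus applies with $\beta^2=1/2$ and $\tau=1/4$. It gives all the assertions except the upper bound on the spectrum and the cost. By (3),

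$$z'H_*z\le\big(1+1.27+4(1.27)^2+2(1.27)^2(1+1.27^2)\big)\|z\|^2\le18\|z\|^2 .$$

Finally, with $w=Wx+B\lambda$,

$$H_*z=(w+4B^2x+2WB^2w,\ \ Bx+2B^3w),$$

which takes two products with $W$ and six with $B$. ◁

The matrix $B$ approximates a projector only to a fixed accuracy. Even so, $H_*$ detects arbitrarily small negative values of $\mu$, and its definition does not involve $\gamma$.

## 3 Computation of the negative curvature direction

We use the following estimate for the Lanczos method.

**Proposition 3.1 (See [11], Theorem 4.2)** *Let $Q$ be symmetric positive definite of order $N$, let $\xi$ be uniform on the unit sphere, and let $\eta\in(0,1)$. With probability at least $1-1.648\sqrt N\exp(-\sqrt\eta\,(2J-1))$, the largest Rayleigh quotient of $Q$ on $\mathrm{span}\{\xi,Q\xi,\dots,Q^{J-1}\xi\}$ is at least $(1-\eta)\|Q\|$.*

> **Primal-dual curvature procedure: PDC**
>
> **Data.** An admissible pair $(W,A)$ and $\delta\in(0,1)$.
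>
> **Step 1.** Set $J=1+\lceil6\gamma^{-1/2}\log(3\sqrt n/\delta)\rceil$, and draw $\xi$ uniformly on the unit sphere of $\mathbb R^{2n}$.
>
> **Step 2.** Compute a unit vector $z=(x,\lambda)$ that minimizes $z'H_*z$ on $\mathrm{span}\{\xi,H_*\xi,\dots,H_*^{J-1}\xi\}$.
>
> **Step 3.** If $z'H_*z\le-\gamma/6$, return $x$. Otherwise report that no direction was found.

**Proposition 3.2** *Procedure PDC uses at most $2J$ Hessian products and $12\lceil\kappa\rceil J$ Jacobian products. Moreover:*

*(a) if it returns $x$, then $u=Px$ satisfies $Au=0$, $\|u\|\le1$ and $u'Wu\le-\gamma/6$;*

*(b) if $\mu(W,A)\le-\gamma$, it returns a vector with probability at least $1-\delta$.*

**Proof.** Step 2 needs at most $J$ products with $H_*$, so the counts and (a) follow from Proposition 2.2. For (b), apply Proposition 3.1 to $Q=19I-H_*$, with $N=2n$ and $\eta=\gamma/120$. The choice of $J$ makes the failure probability at most $\delta$. Since $\|Q\|\le20$, outside the failure event we have $z'H_*z\le\lambda_m(H_*)+\gamma/6\le-\gamma/6$. ◁

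In particular, PDC solves the curvature test, and it never errs when SONC holds. If the tangent direction itself is wanted, $(I-B)^ix$ is within $(0.27)^i$ of $u$. This accurate projection is performed only once, at the end.

## 4 Indistinguishable random matrices

Let $E_1,\dots,E_p$ be the projectors onto disjoint groups of coordinates, with sum $I$, and let $K$ be a symmetric matrix. A *word of length $j$* is a product

$$E_{a_0}KE_{a_1}K\cdots KE_{a_j}.$$

Let $U$ be uniformly distributed in the group of orthogonal matrices that commute with every $E_a$. We consider algorithms that work in $R$ rounds. In each round the algorithm chooses $b$ vectors, using all previous answers, and receives their products with $U'KU$.

The first proposition adapts the block Krylov reduction of [2] to this smaller group of rotations and to parallel queries.

**Proposition 4.1** *Let $\xi_1,\dots,\xi_{Rb}$ be independent standard Gaussian vectors. Let $\Gamma$ be the list of the numbers $\xi_i'Z\xi_j$, where $Z$ ranges over the words of length at most $2R$. The law of the output of the algorithm can be sampled from $\Gamma$ by a randomized rule that does not depend on $K$.*

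**Proof.** We draw the random seed of the algorithm first, and then expose $U$ gradually. At each stage, $U$ is known on a subspace $X$ that is invariant under every $E_a$. Put $Y=UX$; initially $X=Y=\{0\}$. We maintain the property that, given everything exposed, $U$ is uniform among the elements of the group with the known restriction to $X$. Let $V_a$ be the range of $E_a$. Two operations are used.

*Forward exposure.* Let $v\in V_a$ be determined by the past, and let $v^\perp$ be its component orthogonal to $X$. If $v^\perp\ne0$, then $Uv^\perp/\|v^\perp\|$ is uniform on the unit sphere of $V_a\cap Y^\perp$. We generate it by projecting an unused Gaussian vector $E_a\xi_i$ onto $Y^\perp$ and normalizing.

*Backward exposure.* Let $w\in V_a$ be determined by the past, and let $w^\perp$ be its component orthogonal to $Y$. If $w^\perp\ne0$, then $U'w^\perp/\|w^\perp\|$ is uniform on the unit sphere of $V_a\cap X^\perp$. We generate it from independent randomness.

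In both cases the new pair of unit vectors is added to $X$ and $Y$. The maintained property persists, because a uniform isometry conditioned on the image of one vector is uniform on the orthogonal complement of that vector.

Consider a round with queries $v_1,\dots,v_b$. We first expose all the vectors $E_av_i$ forward. One new vector $\xi$ suffices for each query, since its components $E_a\xi$ are independent. We then expose all the vectors $E_aKUv_i$ backward. This determines the answers $U'KUv_i$, with the correct joint law.

By induction, after $t$ rounds every vector of $Y$ is a linear combination of vectors $Z\xi_i$, where $Z$ has length at most $t$. We store the vectors of $X$ explicitly, and those of $Y$ only through the coefficients of these combinations. The two operations require only inner products of such combinations, and these are determined by $\Gamma$. Hence the whole process can be run from $\Gamma$ without further knowledge of $K$. ◁

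**Proposition 4.2** *Let $S=\sum_{i=1}^N\eta_i\eta_i'$, where the $\eta_i$ are independent standard Gaussian vectors in $\mathbb R^r$ and $N\ge2r+6$. For every $a\in\mathbb R^r$ and $c\in\mathbb R$,*

$$d_{TV}(S,\ S+c\,aa')\le\frac{|c|\,\|a\|^2}{2\sqrt N}.$$

**Proof.** Assume $a\ne0$. We use two facts on the Wishart distribution [13, Section 3.2]. The density $\psi$ of $S$ is proportional to $(\det S)^{(N-r-1)/2}\exp(-\mathrm{tr}\,S/2)$ on the positive definite cone. The variable $V=\|a\|^2/(a'S^{-1}a)$ is chi-square with $N-r+1$ degrees of freedom.

Extended by zero, $\psi$ is continuously differentiable on the space of symmetric matrices, since the exponent exceeds one. Its derivative in the direction $aa'$ is

$$\psi(S)\,\frac{\|a\|^2}2\Big(\frac{N-r-1}{V}-1\Big).$$

The last factor has mean zero and variance $2/(N-r-3)\le4/N$. The derivative therefore has $L^1$ norm at most $\|a\|^2/\sqrt N$. It follows that $\psi$ and its translate by $c\,aa'$ differ by at most $|c|\|a\|^2/\sqrt N$ in $L^1$. The total variation distance is half of this difference. ◁

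Now let $K(s)$ be a family of symmetric matrices of order $h$, with fixed projectors $E_a$. We write $Z(s)$ for a word formed with $K(s)$. Take points $s_0,\dots,s_d$ and $s_*$, and form a direct sum that contains $N_j\ge N$ copies of $K(s_j)$ for each $j$. Let $\mathbf K_+$ be this sum with one more block $K(s_0)$, and let $\mathbf K_-$ be this sum with one more block $K(s_*)$. In both cases the projectors are the direct sums of the $E_a$, and $U$ commutes with these.

**Proposition 4.3** *Suppose that there are weights $c_0,\dots,c_d$ such that*

$$Z(s_*)=\sum_{j=0}^dc_jZ(s_j) \tag{6}$$

*for every word of length at most $2R$. Put $r=hRb$, and assume $N\ge2r+6$. Then the outputs of any algorithm with $R$ rounds of $b$ products, run on $U'\mathbf K_+U$ and on $U'\mathbf K_-U$, have total variation distance at most*

$$\frac r{2\sqrt N}\Big(1+\sum_j|c_j|\Big). \tag{7}$$

**Proof.** By Proposition 4.1, it is enough to compare the two lists $\Gamma_+$ and $\Gamma_-$. For each block, stack the corresponding components of $\xi_1,\dots,\xi_{Rb}$ into a standard Gaussian vector $\eta\in\mathbb R^r$. Different blocks give independent vectors. A block $K(s)$ contributes $\Lambda_s(\eta\eta')$ to the list, where $\Lambda_s$ is a linear map. By (6), $\Lambda_{s_*}=\sum_jc_j\Lambda_{s_j}$.

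Let $S_j$ be the sum of the matrices $\eta\eta'$ over the $N_j$ common blocks $K(s_j)$, and let $\eta_*$ belong to the additional block. Then

$$\Gamma_+=\Lambda_{s_0}(S_0+\eta_*\eta_*')+\sum_{j\ge1}\Lambda_{s_j}(S_j),\qquad\Gamma_-=\sum_{j\ge0}\Lambda_{s_j}(S_j+c_j\eta_*\eta_*').$$

Compare each list with $\sum_j\Lambda_{s_j}(S_j)$. Conditionally on $\eta_*$, the $S_j$ are independent, so the bounds of Proposition 4.2 add up. Since $\|\eta_*\|^2$ has mean $r$, we obtain (7). ◁

## 5 The lower bound

We first construct one block of the hard problem. Let $D=\lfloor\kappa/4\rfloor\ge\kappa/8$, and define the unit vectors

$$e=(1,0)',\qquad e_s=\frac{(2s,\ 1-s^2)'}{1+s^2}.$$

The variables are two scalars $x_0,x_{D+1}$ and $D$ vectors $x_1,\dots,x_D\in\mathbb R^2$. The matrix $A(s)$ has $2D$ rows and is given by

$$2A(s)x=\Big(e'x_1-\frac{x_0}{\sqrt D},\ \ x_2-x_1,\ \dots,\ x_D-x_{D-1},\ \ \frac{x_{D+1}}{\sqrt D}-e_s'x_D\Big).$$

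The Hessian $\bar W$ is diagonal and does not depend on $s$:

$$x'\bar Wx=\omega\sum_{i=1}^D\|x_i\|^2-\frac12(x_0^2+x_{D+1}^2),\qquad\omega=\frac9{10}+3\gamma .$$

Finally, let $s_*=\frac12+24\gamma$, so that $s_*\le\frac23$.

**Proposition 5.1** *The pair $(\bar W,A(s))$ is admissible for every $s$. Moreover, $\mu(\bar W,A(s))\ge\gamma$ for $|s|\le1/2$, and $\mu(\bar W,A(s_*))\le-\gamma$.*

**Proof.** Clearly $\|\bar W\|\le1$. Partition $y=(y_0,\dots,y_D)$ like the rows of $A(s)$. Put $Y_0=y_0e$, $Y_D=y_De_s$, and $Y_i=y_i$ otherwise. Then $\|y\|^2=\sum_i\|Y_i\|^2$, and

$$4\|A(s)'y\|^2=\frac{\|Y_0\|^2+\|Y_D\|^2}D+\sum_{i=1}^D\|Y_i-Y_{i-1}\|^2 .$$

The right-hand side is at most $4\|y\|^2$. On the other hand, $\|Y_i\|\le\|Y_0\|+\sum_j\|Y_j-Y_{j-1}\|$, so the Cauchy-Schwarz inequality gives $\|Y_i\|^2\le8D\|A(s)'y\|^2$. Summing over $i$, we get $\|y\|^2\le16D^2\|A(s)'y\|^2$. The singular values thus lie in $[1/(4D),1]\subseteq[1/\kappa,1]$.

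The kernel of $A(s)$ consists of the vectors

$$x_0=e'w,\qquad x_1=\dots=x_D=w/\sqrt D,\qquad x_{D+1}=e_s'w,\qquad w\in\mathbb R^2 .$$

For these vectors, $\|x\|^2\le3\|w\|^2$ and $x'\bar Wx=\omega\|w\|^2-\frac12w'(ee'+e_se_s')w$. The least eigenvalue of this form in $w$ is

$$\omega-\frac{1+|t(s)|}2,\qquad\text{where}\quad t(s)=e'e_s=\frac{2s}{1+s^2}.$$

For $|s|\le1/2$ we have $|t(s)|\le4/5$, so the eigenvalue is at least $3\gamma$. The derivative of $t$ exceeds $1/2$ on $[1/2,2/3]$. Hence $t(s_*)\ge4/5+12\gamma$, and the eigenvalue at $s_*$ is at most $-3\gamma$. ◁

For $d\ge1$, take the nodes $s_j=\frac12\cos(j\pi/d)$, $j=0,\dots,d$, and let $\ell_j$ be their Lagrange basis polynomials. Since $s_*>s_0$, the sign of $\ell_j(s_*)$ is $(-1)^j=T_d(2s_j)$. Using $T_d(1+a)\le\exp(d\sqrt{2a})$ for $a\ge0$, we obtain

$$\sum_j|\ell_j(s_*)|=T_d(2s_*)=T_d(1+48\gamma)\le\exp(10d\sqrt\gamma). \tag{8}$$

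We apply Section 4 to

$$K(s)=\begin{pmatrix}0&A(s)'\\A(s)&0\end{pmatrix},\qquad h=4D+2 .$$

The three projectors correspond to $(x_1,\dots,x_D)$, to $(x_0,x_{D+1})$, and to $y$. The next proposition is the reason why the two costs multiply: the degree in $s$ grows only once every $D$ rounds.

**Proposition 5.2** *Let $d=4+2\lfloor R/D\rfloor$. Then (6) holds for all words of length at most $2R$, with weights that satisfy $\sum_j|c_j|\le\exp(10d\sqrt\gamma)$.*

**Proof.** Arrange the groups of coordinates along the path

$$x_0,\ y_0,\ x_1,\ y_1,\ \dots,\ x_D,\ y_D,\ x_{D+1}.$$

The matrix $K(s)$ links only neighboring vertices. Up to scalar factors that do not depend on $s$, its blocks are $e$ or $e'$ between $y_0$ and $x_1$, and $e_s$ or $e_s'$ between $x_D$ and $y_D$. All other links are identity matrices, up to such factors. Each projector is zero or the identity at each vertex. Therefore every block of a word is a linear combination, with constant coefficients, of products along walks of at most $2R$ steps.

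Cut such a walk at all its visits to the scalar vertices $y_0$ and $y_D$. A piece that returns to the vertex it left contributes a constant, because $e'e=e_s'e_s=1$. A piece that goes from one of these vertices to the other contributes a constant multiple of $t(s)$, which is the first component of $e_s$. Such a piece has at least $2D$ steps, so there are at most $\lfloor R/D\rfloor$ of them. The initial and final pieces contribute at most one component of $e_s$ each. A walk that visits neither vertex contributes a constant.

Every entry of the word is thus a polynomial of degree at most $d/2$ in the components of $e_s$. It follows that $(1+s^2)^{d/2}Z(s)$ is a polynomial in $s$ of degree at most $d$. Lagrange interpolation gives (6), with

$$c_j=\Big(\frac{1+s_j^2}{1+s_*^2}\Big)^{d/2}\ell_j(s_*).$$

Since $|s_j|<s_*$, the bound follows from (8). ◁

We can now prove the main result.

**Proposition 5.3** *There is an absolute constant $n_0$ such that the following holds for $\kappa\ge4$, $0<\gamma\le1/144$ and $n\ge\max\{n_0,(\kappa/\sqrt\gamma)^{10}\}$. Consider a randomized algorithm that solves the curvature test with probability at least $2/3$ on every instance, and that makes at most $n^{1/10}$ products per round.*

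*(a) In the worst case it needs more than*

$$\frac{\kappa\log n}{1600\sqrt\gamma} \tag{9}$$

*rounds of Jacobian products. This holds even if $W$ is a fixed, known, diagonal matrix with two distinct entries.*

*(b) In the worst case it needs more than $\gamma^{-1/2}(\log n)/1600$ rounds of Hessian products. This holds even if $A$ is fixed and known.*

**Proof.** (a) Let $R$ be the integer part of (9), and let $b=\lfloor n^{1/10}\rfloor$. Suppose that the algorithm uses at most $R$ rounds. By adding idle queries, we may assume that it uses exactly $R$ rounds of $b$ products. Take $d$ as in Proposition 5.2.

We use $\lfloor n/(2D+2)\rfloor$ blocks. All but one are distributed as evenly as possible among the nodes $s_0,\dots,s_d$. The last block has parameter $s_0$ in the case $+$, and $s_*$ in the case $-$. Let $A_\pm$ be the direct sum of the corresponding matrices $A(s)$, and let $W$ be the direct sum of the copies of $\bar W$.

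Write $U=\mathrm{diag}(U_x,U_y)$, where $U_x$ acts on the variables and $U_y$ on the constraints. By the choice of the projectors, $U_x$ commutes with $W$. Proposition 5.1 then shows that the pairs $(W,U_y'A_\pm U_x)$ are admissible, and that they satisfy the first and the second alternative of (2), respectively. To reach dimension exactly $n$, we add unconstrained variables with Hessian entry $\omega$, which preserves these properties. Any Jacobian product can be read from one product with $U'\mathbf K_\pm U$. If $R=0$, the two cases give the same output law, so we assume $R\ge1$.

Put $\chi=\kappa/\sqrt\gamma\le n^{1/10}$. Since $D\ge\kappa/8$,

$$d\le4+\frac{\log n}{100\sqrt\gamma},\qquad\sum_j|c_j|\le\exp(40\sqrt\gamma)\,n^{1/10}\le29\,n^{1/10}.$$

We also have $2D+2\le\kappa$ and $d+1\le\gamma^{-1/2}\log n$. For $n_0$ large enough, the least number $N$ of common blocks at a node, and the number $r=(4D+2)Rb$, therefore satisfy

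$$N\ge\frac n{2\chi\log n}\ge\frac{n^{9/10}}{2\log n},\qquad r\le\chi^2b\log n\le n^{3/10}\log n. \tag{10}$$

In particular, $N\ge2r+6$. By Proposition 4.3, the two output laws are at distance at most

$$22\,n^{-1/20}(\log n)^{3/2},$$

which is less than $1/3$ for $n_0$ large enough. Success with probability $2/3$ on every instance would make this distance at least $1/3$. This is a contradiction.

(b) Let $A$ be the last row of the identity. Use $n-1$ scalar blocks $K(s)=\gamma+(\frac12-s)/12$, with the single projector $E_1=I$, and set $W=\mathrm{diag}(U'\mathbf K_\pm U,1)$. Then $K(s_j)\in[\gamma,1]$ and $K(s_*)=-\gamma$. Let $R$ be the integer part of the stated bound; again we may assume $R\ge1$. The words of length at most $2R$ are polynomials in $s$ of degree at most $d=2R$. Thus (6) holds with $c_j=\ell_j(s_*)$, and (8) gives $\sum_j|c_j|\le n^{1/80}$. The estimates (10) remain valid, and we conclude as in (a). ◁

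Together with Proposition 3.2, this shows that, in the stated range, the curvature test costs

$$\Theta(\kappa\gamma^{-1/2}\log n)\ \text{ Jacobian products}\qquad\text{and}\qquad\Theta(\gamma^{-1/2}\log n)\ \text{ Hessian products},$$

and that PDC attains both orders at once.

Part (a) applies in particular to the direction $d_N$ required by Condition 1 of [5]. Let $\tau\le\frac23\kappa^{-4}$. By Proposition 2.1, $H(A,\tau)$ has a direction of negative curvature exactly when $\mu(W,A)<0$. By (3), a proposed direction can be checked with three Jacobian products. Hence a routine that finds such a direction with probability $2/3$ whenever $\mu(W,A)\le-\gamma$ obeys the bound (9), up to these three products.

The bound cannot be avoided by redesigning the rest of the algorithm either.

**Proposition 5.4** *Let $\kappa,\gamma,n$ be as in Proposition 5.3. For the pairs $(W,A)$ used in its part (a), consider Problem (1) with*

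$$f(x)=\tfrac12x'Wx+\tfrac14\|x\|^4-\bar\lambda'Ax,\qquad g(x)=Ax,\qquad\bar\lambda=3\kappa(1,\dots,1)'.$$

*Suppose that a randomized algorithm accesses the problem by evaluations of $f$, $\nabla f$ and $g$ and by Jacobian products, and has free access to $\nabla^2f$. Suppose that, on each of these problems and with probability at least $2/3$, it returns a point within $\sqrt\gamma/4$ of a KKT point satisfying SONC. Then its worst-case total number of evaluations and products exceeds (9).*

**Proof.** Let $(x,\lambda)$ be a KKT pair, so that $Wx+\|x\|^2x+A'(\lambda-\bar\lambda)=0$. Multiplying by $x'$, and using $\lambda'Ax=0$ and $Ax\le0$, we get

$$x'Wx+\|x\|^4=\bar\lambda'Ax\le0 .$$

Hence $\|x\|\le1$, and therefore $\|\lambda-\bar\lambda\|\le2\kappa$. All multipliers are thus positive, and $Ax=0$.

If $\mu(W,A)\ge\gamma$, the last display forces $x=0$. If $\mu(W,A)\le-\gamma$, we use $\nabla_x^2L=W+\|x\|^2I+2xx'$: a point satisfying SONC has $3\|x\|^2\ge\gamma$, and so $\|x\|>\sqrt\gamma/2$. Comparing the norm of the output with $\sqrt\gamma/4$ therefore solves the curvature test on these pairs. Each evaluation of $f$, $\nabla f$ or $g$ costs one Jacobian product, while $\nabla^2f$ does not depend on $A$. The proof of Proposition 5.3(a) gives the result. ◁

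These problems have a coercive objective, linearly independent constraint gradients, and strict complementarity at every KKT pair. With $x^0=0$ they satisfy Assumptions 1 and 2 of [5]. On them, a value or gradient of the merit function of [5], or a product with its matrix $Q^k$, takes a bounded number of Jacobian products. Proposition 5.4 therefore bounds the total work of every matrix-free implementation of SOLA.

## 6 Curvature matrices on the primal space

We now ask whether the multiplier block of $H_*$ could be dispensed with. A *primal matrix of degree $(q,k)$*, with $q,k\ge1$, is a symmetric matrix $M$ given by a fixed real polynomial in the noncommuting arguments $W$ and $A'A$. Each monomial contains at most $q$ factors $W$ and at most $k$ factors $A'A$. The coefficients may depend on $\kappa$ and $\gamma$.

One example is $W+cA'A$. Others are the projected Hessian and the Hessian of Fletcher's function, when the projection is replaced by a fixed number of Chebyshev or Richardson steps.

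We say that $M$ has *margin* $\theta>0$ if, for all admissible pairs,

$$\|M\|\le1,\qquad\mu(W,A)\ge\gamma\ \Rightarrow\ \lambda_m(M)\ge0,\qquad\mu(W,A)\le-\gamma\ \Rightarrow\ \lambda_m(M)\le-\theta .$$

Proposition 3.1 prescribes order $\theta^{-1/2}\log n$ Lanczos steps for such a matrix. We therefore measure its cost by $k/\sqrt\theta$. For comparison, $H_*/18$ has these three properties with $\theta=\gamma/54$, and its blocks have degree $(2,4\lceil\kappa\rceil)$. Its cost is $O(\kappa/\sqrt\gamma)$.

We need two classical facts [14] on a real polynomial of degree at most $j$.

- *Markov's inequality.* If it is bounded by one in absolute value on an interval of length $l$, its derivative is bounded there by $2j^2/l$.
- *Chebyshev's growth bound.* If it is bounded by one in absolute value on $[\kappa^{-2},1]$, it is bounded by $\rho^j$ on $[0,1]$.

Both extend to polynomials with symmetric matrix values, by considering quadratic forms.

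**Proposition 6.1** *If a primal matrix of degree $(q,k)$ has margin $\theta$, then*

$$\theta\le\min\{2q^2\gamma,\ \ 16q^3\gamma^{3/2}\rho^k\}. \tag{11}$$

*Moreover, for a constant $c_q>0$ that depends only on $q$,*

$$\frac k{\sqrt\theta}\ge c_q\,\frac\kappa{\sqrt\gamma}\,\log\frac1\gamma. \tag{12}$$

**Proof.** Take $n=2$ and $A=(0,\sqrt y)$, with $y\in[y_0,1]$ and $y_0=\kappa^{-2}$. Then $\mu(W,A)=W_{11}$. Write $M(W,y)$ for the primal matrix. It is a polynomial in $y$, and so it is defined for $y<y_0$ as well. We have $M(W,0)=\varphi(W)$ for a scalar polynomial $\varphi$ of degree at most $q$. Put $\alpha(y)=\max_{\|W\|\le1}\|M(W,y)\|$, so that $\alpha\le1$ on $[y_0,1]$.

For $W=\mathrm{diag}(a,c)$, the matrix $M(W,y)$ is diagonal, with first entry $\varphi(a)$. Its second entry does not depend on $a$, and the choice $a=1$ shows that it is nonnegative for $y\in[y_0,1]$. Hence $|\varphi|\le1$ on $[-1,1]$, $\varphi(\gamma)\ge0$, and $\varphi\le-\theta$ on $[-1,-\gamma]$. The derivative of $\varphi$ is therefore at least $\theta/(2\gamma)$ at some point of $[-\gamma,\gamma]$.

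Markov's inequality on $[-1,1]$ gives $\theta\le2q^2\gamma$. Applied on $[-\gamma,\frac12]$ and on $[-\frac12,\gamma]$, it gives points $w_+$ and $w_-$ in these intervals such that

$$|\varphi(w_\pm)|\ge\frac\theta{8q^2\gamma}.$$

The segment between $w_-$ and $w_+$ meets $[-\gamma,\gamma]$. We can thus choose a symmetric matrix $W_0$ with eigenvalues $w_\pm$ and with first diagonal entry in $[-\gamma,\gamma]$. The function $G(y)=\det M(W_0,y)$ is a polynomial of degree at most $2k$, and

$$|G(0)|=|\varphi(w_+)\varphi(w_-)|\ge\frac{\theta^2}{64q^4\gamma^2}. \tag{13}$$

Next fix $y\in[y_0,1]$, and let $W_t=W_0+t\,\mathrm{diag}(1,0)$ for $|t|\le1/2$. These matrices have norm at most one. By Markov's inequality, $\lambda_m(M(W_t,y))$ is Lipschitz in $t$ with constant $2q^2\alpha(y)$. It is nonnegative at $t=2\gamma$ and negative at $t=-2\gamma$. Its absolute value at $t=0$ is therefore at most $4q^2\gamma\,\alpha(y)$, and so

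$$|G(y)|\le4q^2\gamma\,\alpha(y)^2\qquad\text{for }y\in[y_0,1]. \tag{14}$$

The growth bound now gives $|G|\le4q^2\gamma\rho^{2k}$ on $[0,1]$. Together with (13), this proves (11).

To prove (12), suppose first that $k\le\kappa$, and put $\zeta=(k/\kappa)^2$. The implied constants below depend only on $q$. Since $\rho^k\le\exp(3)$, the growth bound and Markov's inequality give

$$\|M(W,y)-\varphi(W)\|=O(\zeta)\qquad\text{for }\|W\|\le1,\ \ 0\le y\le2y_0 .$$

The matrix $M(\mathrm{diag}(1,c),y_0)$ is positive semidefinite, so $\varphi(c)\ge-O(\zeta)$ on $[-1,1]$. Since $\varphi\le0$ on $[-1,-\frac12]$, we have $|\varphi|=O(\zeta)$ on that interval. The same then holds on $[-1,1]$, because $\varphi$ has degree at most $q$. Consequently $\alpha(y_0)$ and $\alpha(2y_0)$ are $O(\zeta)$, and (14) shows that $G(y_0)$ and $G(2y_0)$ are $O(\gamma\zeta^2)$.

Two applications of Markov's inequality bound the second derivative of $G$ on $[0,1]$ by $O(\gamma k^4)$. Hence

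$$|G(0)|\le2|G(y_0)|+|G(2y_0)|+O(\gamma k^4y_0^2)=O(\gamma\zeta^2).$$

By (13), $\theta=O(\gamma^{3/2}\zeta)$, that is, $k/\sqrt\theta=\Omega(\kappa\gamma^{-3/4})$.

If $\kappa<k\le\frac\kappa{12}\log(1/\gamma)$, then $\rho^k\le\gamma^{-1/4}$, and (11) gives $k/\sqrt\theta=\Omega(\kappa\gamma^{-5/8})$. Each of these two estimates implies (12). In the remaining case $k>\frac\kappa{12}\log(1/\gamma)$, and (12) follows from $\theta\le2q^2\gamma$. ◁

The degree forced by (11) is attained by a matrix modeled on the Hessian of Fletcher's function [8].

**Proposition 6.2** *Fix $q\ge1$ and $c\in(0,1/8]$. The least $k$ for which a primal matrix of degree $(q,k)$ has margin $c\gamma$ is*

$$\frac{\log(1/\gamma)}{2\log\rho}+O(\kappa),$$

*where the implied constant depends only on $q$ and $c$.*

**Proof.** The lower estimate follows from (11) and $\log\rho\ge2/\kappa$. For the upper estimate, take $k=\lceil\log(2/\sqrt\gamma)/\log\rho\rceil$ and

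$$M=\tfrac18\,(W-B_kW-WB_k+4B_k).$$

By (5), $\|B_k-(I-P)\|\le\sqrt\gamma\le1/12$, and so $\|M\|\le1$. For $x\in\ker A$ we have $8x'Mx=x'Wx$. This gives $\lambda_m(M)\le-\gamma/8$ when $\mu(W,A)\le-\gamma$. For a general $x$, put $u=Px$ and $v=x-u$. By (4),

$$\begin{aligned}8x'Mx&\ge u'Wu-\|v\|^2-2\sqrt\gamma\,\|v\|(\|u\|+\|v\|)+4(1-\sqrt\gamma)\|v\|^2\\&\ge(\mu(W,A)-\gamma)\|u\|^2+(2-6\sqrt\gamma)\|v\|^2 .\end{aligned}$$

Hence $M$ is positive semidefinite when $\mu(W,A)\ge\gamma$. ◁

## 7 Conclusions

In high dimension, the conditioning of the constraints, the curvature tolerance and the logarithm of the dimension multiply in the cost of testing second order conditions. The matrix used in [5] attains this cost after a polynomial preconditioning of the constraints, and no matrix-free method improves on it by more than a constant factor in the worst case. Its advantage is that the multiplier variables compensate exactly for a projection of fixed accuracy.

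The results have some limits. The lower bound requires $n\ge(\kappa/\sqrt\gamma)^{10}$, its constants have not been optimized, and it does not concern methods that read the entries of the Jacobian. The upper bound assumes that the active set and $\kappa$ are known. Section 6 compares Lanczos cost estimates for fixed polynomial matrices, and it is not a lower bound for all methods in the primal space. The exact complexity in smaller dimensions remains open.

## References

[1] Bakshi, A., Narayanan, S. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191 (2023).

[2] Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S. Query lower bounds for log-concave sampling. *Journal of the ACM* **71** (2024).

[3] Dereziński, M., Epperly, E.N., Meyer, R.A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).

[4] Di Pillo, G., Grippo, L. A new class of augmented Lagrangians in nonlinear programming. *SIAM Journal on Control and Optimization* **17**, 618–628 (1979).

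[5] Di Pillo, G., Liuzzi, G., Lucidi, S. A primal-dual algorithm for nonlinear programming exploiting negative curvature directions. *Numerical Algebra, Control and Optimization* **1** (2011).

[6] Di Pillo, G., Lucidi, S. An augmented Lagrangian function with improved exactness properties. *SIAM Journal on Optimization* **12**, 376–406 (2001).

[7] Estrin, R., Friedlander, M.P., Orban, D., Saunders, M.A. Implementing a smooth exact penalty function for general constrained nonlinear optimization. arXiv:1912.02093 (2019).

[8] Fletcher, R. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, J. Abadie, ed., North-Holland, Amsterdam (1970).

[9] Golub, G.H., Zhang, Z., Zha, H. Large sparse symmetric eigenvalue problems with homogeneous linear constraints: the Lanczos process with inner-outer iterations. *Linear Algebra and its Applications* **309**, 289–306 (2000).

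[10] Goyens, F., Eftekhari, A., Boumal, N. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448 (2022).

[11] Kuczyński, J., Woźniakowski, H. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications* **13**, 1094–1122 (1992).

[12] Liu, W., Lin, Q., Xu, Y. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770 (2025).

[13] Muirhead, R.J. *Aspects of Multivariate Statistical Theory*, John Wiley & Sons, New York (1982).

[14] Rivlin, T.J. *Chebyshev Polynomials*, second edition, John Wiley & Sons, New York (1990).

[15] Salim, A., Condat, L., Kovalev, D., Richtárik, P. An optimal algorithm for strongly convex minimization under affine constraints. *Proceedings of AISTATS* (2022).

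[16] Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *Proceedings of ICML* (2017).

[17] Simchowitz, M., El Alaoui, A., Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proceedings of STOC* (2018).

[18] Smee, O., Roosta, F. Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683 (2026).

[19] Wang, M., Xia, Y. The projected Hessian quantification theorem: exact duality for constrained eigenvalues. arXiv:2609.18538 (2026).
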